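\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfU}{\bm{U}}
\newcommand{\bfV}{\bm{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\const}{\operatorname{const}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}

\allowdisplaybreaks[4]
\begin{document}

\title[Independence of Order Statistics in High Dimensions]{Sharp Bounds for the Asymptotic Independence of Order Statistics in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

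\begin{abstract}
Falk and Wisheckel proved that two intermediate order statistics from an iid bivariate sample of size $n$, the $k$-th largest of one component and the $j$-th largest of the other, are asymptotically independent under every copula if $j/\sqrt k\to0$. We replace the two components by vectors of dimensions $q$ and $p$. For $j<k\le(n+1)/2$, the largest Kolmogorov distance from independence over all copulas is shown to be of exact order $\min\{1,(j\min(j,1+\log p)(1+\log q)/k)^{1/2}\}$. For $q=1$, the condition $j/\sqrt k\to0$ is therefore necessary and sufficient for asymptotic independence uniformly in $p$ and in the copula. If $q=1$, $k\to\infty$ and $(\log p)/j\to\infty$, we also find the exact asymptotic value of the largest distance.
\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ independent copies of a random variable (rv) $(U,V)$ whose distribution function (df) is a copula, and write $U_{r:n}$ and $V_{r:n}$ for the order statistics (os) of the two components. Suppose that $j,k\to\infty$ and $j/n,k/n\to0$. By Theorem 3.1 (v) of \citet{falkwi17}, the os $U_{n-k+1:n}$ and $V_{n-j+1:n}$ are asymptotically independent, whatever the copula, provided that
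\begin{equation}\label{eqn:fw}
j/\sqrt k\to_{n\to\infty}0.
\end{equation}
The other parts of that theorem treat combinations with extreme and central os.

For a univariate sample, sharp bounds on the dependence between os are due to \citet{falkko86} and \citet{falkre88}. Limit distributions of componentwise os in a fixed dimension can be found in \citet{gal75}, \citet{chedehya97} and \citet{falkwi16}. \citet{bar01} treats extreme, intermediate and central bivariate os through numbers of exceedances and gives conditions under which the limit factorizes. In a fixed dimension, the central limit theorem for these numbers shows that \eqref{eqn:fw} can be relaxed to $j/k\to0$. This might suggest that \eqref{eqn:fw} is merely a by-product of a proof. We will see that it is the exact condition once the dimension of $V$ is left free.

Let $(\bfU,\bfV)=(U^{(1)},\dots,U^{(q)},V^{(1)},\dots,V^{(p)})$ follow a copula $C$ on $[0,1]^{q+p}$, and denote by $\bfU_{r:n}$, $\bfV_{r:n}$ the vectors of componentwise os of $n$ independent copies. Like \citet{falkwi17}, we measure dependence by
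\[
d(\bm X,\bm Y):=\sup_{\bm x,\bm y}\abs{P(\bm X\le\bm x,\bm Y\le\bm y)-P(\bm X\le\bm x)P(\bm Y\le\bm y)},
\]
where inequalities are meant componentwise. Note that $d\le1/4$. For integers $1\le j<k\le(n+1)/2$ put
\[
\Delta^+:=\sup_C d(\bfU_{n-k+1:n},\bfV_{n-j+1:n}),\qquad \Delta^-:=\sup_C d(\bfU_{n-k+1:n},\bfV_{j:n}).
\]
Write $L_p:=1+\log p$. We prove in Theorem \ref{theo:order} that
\begin{equation}\label{eqn:main}
\begin{split}
\Delta^+&\asymp\min\set{1,\left(\frac{j\min(j,L_p)L_q}k\right)^{1/2}},\\
\Delta^-&\asymp\min\set{1,\left(\frac{L_p\max(j,L_p)L_q}k\right)^{1/2}},
\end{split}
\end{equation}
for all $p,q\ge1$. Here $\asymp$ means that the ratio of the two sides lies between two universal positive constants.

Take $q=1$. Then \eqref{eqn:fw} implies $\Delta^+\to0$ however fast $p$ grows, and it cannot be weakened if $\log p\ge j$. For smaller $p$ the exact condition is $jL_p/k\to0$. Upper and lower os, which are interchangeable in the bivariate case, now behave differently: for componentwise maxima we have $\Delta^+\asymp k^{-1/2}$ in every dimension, whereas for minima $\Delta^-\to0$ holds if and only if $L_p/\sqrt k\to0$.

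Theorem \ref{theo:exact} describes the transition at $j\asymp\sqrt k$. If $q=1$, $k\to\infty$ and $(\log p)/j\to\infty$, then
\[
\Delta^+\sim d(X,c_nX+G),\qquad c_n:=j\left(\frac1k-\frac1n\right)^{1/2},
\]
where $X$ is standard normal, $G$ is standard Gumbel and the two are independent. The right hand side is equivalent to $c_n/(e\sqrt{2\pi})$ if $c_n\to0$, and it tends to the largest possible value $1/4$ if $c_n\to\infty$.

The usual tool for such questions in high dimensions is normal approximation on rectangles, see \citet{cck17} and \citet{cckk26}. The numbers of exceedances that determine $\bfV_{n-j+1:n}$ are, however, in general not approximately normal in this sense if $j$ is bounded or if $\log p$ is of order $j$ or larger. We use ideas from the analysis of Boolean functions instead. Our main tool, Lemma \ref{lem:cov}, rests on a version of the bound by \citet{kane14} for the sensitivity of an intersection of half spaces that is stable under a change of measure. The exact constant comes from an adaptation of the random ordering argument of \citet{ppz97}, which is behind the sensitivity bounds of \citet{trax09} and \citet{scheta13}. The copulas that give our lower bounds are modelled on the random constructions of \citet{tal96} and \citet[Theorem 2]{kane14}.

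\section{A Covariance Inequality for Multivariate OS}

Let $\xi=(\xi_1,\dots,\xi_n)$ consist of independent rv with common distribution $\nu$ on a measurable space $\mathcal X$, and put $N(A):=\sum_{i=1}^n1_A(\xi_i)$. For $t\in\set{1,\dots,n}$ we call $\set{N(A)<t}$ an \emph{upper constraint} and $\set{N(A)\ge t}$ a \emph{lower constraint} of \emph{level} $t$. Both are regarded as subsets of $\mathcal X^n$. They are linked to os by
\begin{equation}\label{eqn:link}
\set{V_{n-t+1:n}\le y}=\set{N(V>y)<t},\qquad\set{V_{t:n}\le y}=\set{N(V\le y)\ge t}.
\end{equation}

Let $\xi'$ be an independent copy of $\xi$, and let $\xi^i$ be $\xi$ with $\xi_i$ replaced by $\xi_i'$. Two points of $\mathcal X^n$ are \emph{neighbors} if they differ in at most one coordinate. A function $W:\mathcal X^n\to(0,\infty)$ is \emph{$\lambda$-regular} if $W(x')\le e^\lambda W(x)$ for all neighbors $x,x'$. All sets and functions are assumed to be measurable. The operator $E_i$ integrates out the $i$-th coordinate, and $\const$ denotes universal positive constants.

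The first lemma bounds the weighted boundary of an intersection of constraints. For $W=1$ and equal levels it is an analogue of Proposition 3 in \citet{kane14}, from which we take the idea of charging each point to the first constraint that it violates.

\begin{lemma}\label{lem:boundary}
Let $\cE$ be the intersection of $p$ constraints with sets $A_a$ and levels $t_a$, $1\le a\le p$, and put $\omega_a:=((t_a+L_p)L_p)^{-1/2}$. Let $\omega(x)$ be the largest $\omega_a$ among the constraints violated by $x$, with $\omega(x):=0$ for $x\in\cE$. If $W$ is $\lambda$-regular with $0\le\lambda\le\min_a\omega_a$, then
\[
\sum_{i=1}^nE\left(W(\xi)\,\omega(\xi)\,1_\cE(\xi^i)\right)\le\const E(W(\xi)).
\]
\end{lemma}

\begin{proof}
Write $L=L_p$, $N_a=N(A_a)$ and $\mu_a=n\nu(A_a)$, and note that $\lambda\le\omega_a\le1$. We can assume that $E(W)=1$. Let $Q$ be the probability measure with density $W$. Under $Q$, the conditional distribution of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$ has a $\nu$-density with values in $[e^{-\lambda},e^\lambda]$. Successive conditioning gives, for $\theta\ge0$,
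\begin{equation}\label{eqn:mgf}
E_Q\left(e^{\pm\theta N_a}\right)\le\exp\left(\mu_ae^{\pm\lambda}\left(e^{\pm\theta}-1\right)\right).
\end{equation}

Call constraint $a$ \emph{heavy} if $\mu_a>10(t_a+L)$, and \emph{light} otherwise. For a heavy constraint, \eqref{eqn:mgf} with $\theta=1$ yields
\[
Q(N_a=t_a)\le e^{t_a-\mu_a/5}\le e^{-t_a-2L}.
\]
If exactly one of $\xi$, $\xi^i$ satisfies constraint $a$, then one of these two samples has exactly $t_a$ points in $A_a$, the $i$-th point among them. Hence
\[
\sum_{i=1}^nE\left(W(\xi)1(\xi\text{ violates }a,\ \xi^i\in\cE)\right)\le(1+e)\,t_a\,Q(N_a=t_a)\le\frac1p.
\]
The cases in which $\omega(\xi)$ is attained by a heavy constraint thus contribute at most $1$ to the sum in the lemma.

Number the light constraints such that $\omega_1\ge\omega_2\ge\dots$. Put
\[
z_a:=\pm\,\omega_a(1_{A_a}-\nu(A_a)),
\]
with the plus sign for upper and the minus sign for lower constraints, and set $z_\infty:=0$, $\omega_\infty:=0$. Let $\tau$ and $\tau_i$ be the first light constraint violated by $\xi$ and by $\xi^i$, respectively, or $\infty$ if there is none. Define
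\[
\Gamma_i:=\left(z_\tau(\xi_i)-z_\tau(\xi_i')\right)+\left(z_{\tau_i}(\xi_i')-z_{\tau_i}(\xi_i)\right).
\]
If $\tau=\tau_i$, then $\Gamma_i=0$. If $\tau<\tau_i$, then constraint $\tau$ is violated by $\xi$ but not by $\xi^i$. The first bracket then equals $\omega_\tau$, and $\Gamma_i\ge\omega_\tau-\omega_{\tau_i}\ge0$. The case $\tau>\tau_i$ is symmetric. Thus $\Gamma_i\ge0$ always, and $\Gamma_i=\omega_\tau$ if $\xi^i\in\cE$. It remains to bound $\sum_iE(W\Gamma_i)$.

The function $W_i:=E_iW$ does not depend on $\xi_i$, and it satisfies $W\le eW_i$ and $\abs{W_i-W}\le2\lambda W$. Interchanging $\xi_i$ and $\xi_i'$ interchanges the two brackets in $\Gamma_i$, and $E(z_\tau(\xi_i')\mid\xi)=0$. Therefore
\[
\sum_{i=1}^nE(W\Gamma_i)\le e\sum_{i=1}^nE(W_i\Gamma_i)=2e\,E\left(\sum_{i=1}^nW_i\,z_\tau(\xi_i)\right).
\]
Let $Z$ be the maximum of $\omega_a\abs{N_a-\mu_a}$ over the light constraints. These satisfy $\lambda\omega_a\mu_a\le\omega_a^2\mu_a\le10$, so that on $\set{\tau<\infty}$
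\[
\sum_{i=1}^nW_i\,z_\tau(\xi_i)\le W\omega_\tau\left(\abs{N_\tau-\mu_\tau}+2\lambda(N_\tau+\mu_\tau)\right)\le W(3Z+40).
\]
Finally, apply \eqref{eqn:mgf} with $\theta=L\omega_a\in[\lambda,1]$. Since $e^{2x}-e^x-x\le4x^2$ for $\abs x\le1$, we obtain for every light constraint
\[
E_Q\left(e^{\pm L\omega_a(N_a-\mu_a)}\right)\le\exp\left(4\mu_aL^2\omega_a^2\right)\le e^{40L}.
\]
By Jensen's inequality, $E_Q(Z)\le L^{-1}\log(2pe^{40L})\le41$, and the lemma follows.
\end{proof}

We come to our main tool. A function $T:\mathcal X^n\to\R$ has \emph{bounded differences} if $\abs{T(x)-T(x')}\le1$ for all neighbors $x,x'$.

\begin{lemma}\label{lem:cov}
Let $\cE$ be the intersection of $p$ constraints of levels at most $j$, and let $T$ have bounded differences. With $s=((j+L_p)L_p)^{1/2}$ we have
\[
\abs{P(\xi\in\cE,\,T(\xi)\le0)-P(\xi\in\cE)P(T(\xi)\le0)}\le\const E\left(e^{-\abs{T(\xi)}/s}\right).
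\]
If all constraints are upper ones, this also holds with $s=j$.
\end{lemma}

The event $\cE$ is, thus, nearly independent of $\set{T\le0}$ unless $T$ is likely to fall within a distance of order $s$ from zero.

\begin{proof}
Put $f:=1_\cE$, $g:=1/(1+e^{T/s})$ and $w:=e^{-\abs T/s}$. Then $\abs{g-1(T\le0)}\le w$, so it suffices to show that $\abs{\Cov(f,g)}\le\const E(w)$. The function $w$ is $(1/s)$-regular and, as $s\ge1$, we have $\abs{g(x)-g(x')}\le(e/s)w(x)$ for neighbors $x,x'$.

For $0\le\rho\le1$ consider the operator $S_\rho:=\prod_{l=1}^n(\rho\,\mathrm{id}+(1-\rho)E_l)$, which resamples each coordinate with probability $1-\rho$. Let $S_\rho^i$ be the same product without its $i$-th factor, and put $h_i:=S_\rho^ig$. We have $S_0g=E(g)$, $S_1g=g$ and $\frac{\partial}{\partial\rho}S_\rho g=\sum_i(h_i-E_ih_i)$. By the exchangeability of $\xi$ and $\xi^i$,
\begin{align*}
\Cov(f,g)&=\int_0^1\sum_{i=1}^nE\left(f(\xi)\left(h_i(\xi)-h_i(\xi^i)\right)\right)d\rho\\
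&=\int_0^1\sum_{i=1}^nE\left(\left(h_i(\xi^i)-h_i(\xi)\right)1(\xi\notin\cE,\,\xi^i\in\cE)\right)d\rho.
\end{align*}
Moreover,
\[
\abs{h_i(\xi^i)-h_i(\xi)}\le\frac es\,S_\rho^iw(\xi)\le\frac{e^2}s\,S_\rho w(\xi).
\]
The function $W:=S_\rho w$ is again $(1/s)$-regular, and $E(W)=E(w)$. It is therefore enough to prove
\begin{equation}\label{eqn:enough}
\frac1s\sum_{i=1}^nE\left(W(\xi)1(\xi\notin\cE,\,\xi^i\in\cE)\right)\le\const E(W).
\end{equation}
For $s=((j+L_p)L_p)^{1/2}$ this follows from Lemma \ref{lem:boundary}, because $\omega_a\ge1/s$ for all $a$.

Suppose now that all constraints are upper ones and that $\xi$ violates $\set{N(A)<t}$. Then $\xi^i\in\cE$ requires $N(A)=t$ and $\xi_i\in A$. This leaves at most $j$ indices $i$, which gives \eqref{eqn:enough} with $s=j$.
\end{proof}

To apply Lemma \ref{lem:cov} we need an anti-concentration bound. It is a discrete form of Nazarov's inequality, see \citet[Lemma A.1]{cck17}; for a related bound on maxima of bounded sums see \citet[Appendix C]{cckk26}. The version that we need follows quickly from Lemma \ref{lem:boundary}.

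\begin{lemma}\label{lem:anti}
Let $T=\max_{b\le q}T_b$, where each $T_b$ equals $N(B_b)-t_b+1$ or $t_b-N(B_b)$, with integers $k\le t_b\le(n+1)/2$. Then, for all integers $l$ with $\abs l\le k/4$,
\[
P(T=l)\le\const(L_q/k)^{1/2}.
\]
\end{lemma}

\begin{proof}
We can assume that $k\ge100L_q$. The set $\cF:=\set{T\le l}$ is the intersection of $q$ constraints with levels $r_b=t_b\pm l\in[3k/4,2n/3]$. If $T=l$, then $\xi\in\cF$ and $T_b=l$ for some $b$. This means that $N(B_b)=r_b-1$ for an upper constraint and $N(B_b)=r_b$ for a lower one.

If $\abs{n\nu(B_b)-r_b}>r_b/4$, Chernoff's inequality gives $P(T_b=l)\le2e^{-k/50}$. Such indices contribute at most $2qe^{-k/50}\le2e^{-k/100}$ to $P(T=l)$.

Let $\cF'$ be the event that $T=T_b=l$ for one of the remaining indices $b$. These satisfy $3r_b/(4n)\le\nu(B_b)\le5/6$. Given $\xi\in\cF'$ and such an index $b$, the expected number of $i$ for which $\xi^i$ violates constraint $b$ is
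\[
(n-r_b+1)\nu(B_b)\ge r_b/4\qquad\text{or}\qquad r_b(1-\nu(B_b))\ge r_b/6,
\]
according to its type. With $\omega$ defined for $\cF$ as in Lemma \ref{lem:boundary}, we get on $\cF'$
\[
\sum_{i=1}^nE\left(\omega(\xi^i)\mid\xi\right)\ge\frac{r_b}{6((r_b+L_q)L_q)^{1/2}}\ge\frac1{10}\left(\frac k{L_q}\right)^{1/2}.
\]
Lemma \ref{lem:boundary} with $W=1$, and with $\xi$ and $\xi^i$ interchanged, now yields $P(\cF')\le\const(L_q/k)^{1/2}$.
\end{proof}

\section{Conditional Distributions of Multivariate OS}

In this section we study how the df of a vector of os reacts to the number of observations in a given set. We first bound the speed of this reaction, independently of the dimension, and then construct copulas for which it is fast. Put $H(t):=t\log(1/t)$ for $0<t\le1$, and $H(0):=0$.

\begin{lemma}\label{lem:entropy}
Let $\cE$ be the intersection of finitely many upper constraints of levels at most $j$. Let $0<\nu(B)<1$ and $f(m):=P(\xi\in\cE\mid N(B)=m)$. Then
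\begin{align*}
f(m)-f(m+1)&\le\frac j{m-j+1}\,H(f(m)),&&j\le m<n,\\
f(m)-f(m-1)&\le\frac j{n-m-j+1}\,H(f(m)),&&0<m\le n-j.
\end{align*}
\end{lemma}

\begin{proof}
The second inequality is the first one for $B^\complement$. To prove the first, we can assume that $f(m)>0$. We split the sample as in the proof of Lemma 2.2 in \citet{falkwi17}. Given $N(B)=m$, it consists up to order of a vector $\zeta$ of $n-m$ points with distribution $\nu(\cdot\mid B^\complement)$ and of points $\eta_1,\dots,\eta_m$ with distribution $\nu(\cdot\mid B)$, all independent. Let $\eta_{m+1}$ be one more independent point of the second kind.

Call a finite collection of points \emph{admissible} if it satisfies all constraints. Deleting points preserves admissibility. Let $\cA_i$ be the event that $(\zeta,\eta_1,\dots,\eta_i)$ is admissible. On $\cA_i$, let $r_i$ be the $\nu(\cdot\mid B)$-measure of the set of those points whose addition makes this collection inadmissible. Put $Q:=P(\cdot\mid\cA_m)$. Deleting one point of $\zeta$ shows that
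\begin{equation}\label{eqn:step}
f(m+1)\ge P(\cA_{m+1})=f(m)\left(1-E_Q(r_m)\right).
\end{equation}
Since $(1-r)e^r\le1$, the sequence $1_{\cA_i}\exp(r_0+\dots+r_{i-1})$ is a supermartingale. Hence $f(m)E_Q(\exp(r_0+\dots+r_{m-1}))\le1$ and, by Jensen's inequality,
\begin{equation}\label{eqn:jensen}
\sum_{i=0}^{m-1}E_Q(r_i)\le\log(1/f(m)).
\end{equation}

Suppose that $\cA_m$ occurs and that the addition of a point $x$ destroys admissibility. As all levels are at most $j$, there are $j-1$ among $\eta_1,\dots,\eta_m$ which, together with $\zeta$ and $x$, already form an inadmissible collection. A uniformly random permutation moves all of them into the first $i$ positions with probability $\binom i{j-1}/\binom m{j-1}$. The measure $Q$ is invariant under permutations of $\eta_1,\dots,\eta_m$. Integrating over $x$, we obtain
\[
\sum_{i=0}^{m-1}E_Q(r_i)\ge E_Q(r_m)\sum_{i=0}^{m-1}\frac{\binom i{j-1}}{\binom m{j-1}}=E_Q(r_m)\,\frac{m-j+1}j.
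\]
Together with \eqref{eqn:step} and \eqref{eqn:jensen}, this is the assertion.
\end{proof}

By $\Bin(m,\varepsilon)$ we denote a binomial rv with parameters $m$ and $\varepsilon$.

\begin{exam}\label{exam:copula}
Choose $\alpha,\varepsilon\in(0,1)$ and $\beta\in[0,1)$, and put $x:=(1-\alpha)(1-\beta)$, $y:=1-\alpha\varepsilon$. Let $I$, $I_a'$ ($a\le p$) and $I_b''$ ($b\le q$) be independent Bernoulli rv with success probabilities $\alpha$, $\varepsilon$ and $\beta$, respectively. Given these, draw the components of $(\bfU,\bfV)$ independently as follows:
\begin{itemize}[leftmargin=.7cm]
\item $V^{(a)}$ is uniform on $(y,1)$ if $I=I_a'=1$, and on $(0,y)$ otherwise;
\item $U^{(b)}$ is uniform on $(0,x)$ if $I=I_b''=0$, and on $(x,1)$ otherwise.
\end{itemize}
Then $(\bfU,\bfV)$ follows a copula with a piecewise constant density.

Let $M$ be the number of observations with $I=1$, which is a $\Bin(n,\alpha)$ rv. Given $M=m$, the events $\set{\bfV_{n-j+1:n}\le(y,\dots,y)}$ and $\set{\bfU_{n-k+1:n}\le(x,\dots,x)}$ are independent, with probabilities
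\begin{align*}
f^+(m)&=(1-u(m))^p,&u(m)&:=P(\Bin(m,\varepsilon)\ge j),\\
g(m)&=(1-v(m))^q,&v(m)&:=P(\Bin(n-m,\beta)\ge k-m).
\end{align*}
If $\bfV$ is replaced by $\bm1-\bfV$, the same holds with the event $\set{\bfV_{j:n}\le(1-y,\dots,1-y)}$ and $f^-(m):=u(m)^p$ in place of the first event and $f^+(m)$. Consequently,
\begin{equation}\label{eqn:lower}
\Delta^\pm\ge\abs{\Cov(f^\pm(M),g(M))}.
\end{equation}
The functions $f^\pm$ and $g$ are monotone, since conditioning on one trial gives
\begin{equation}\label{eqn:diff}
\begin{split}
u(m)-u(m-1)&=\frac jm\,P(\Bin(m,\varepsilon)=j),\\
v(m)-v(m-1)&=(1-\beta)\,P(\Bin(n-m,\beta)=k-m).
\end{split}
\end{equation}
\end{exam}

The following elementary lemma bounds these increments from below.

\begin{lemma}\label{lem:binomial}
Let $Y=\Bin(m,\varepsilon)$ with $0<\varepsilon<1$, and let $1\le t\le m$.
\begin{itemize}[leftmargin=.7cm]
\item[(i)] If $u:=P(Y\ge t)\le1/(2p)$, then $D:=tP(Y=t)/u$ satisfies
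\[
D\ge\tfrac16\left(t\min(t,L_p)\right)^{1/2}\qquad\text{and}\qquad D\ge t\left(1-6u^{1/t}\right).
\]
\item[(ii)] If $u:=P(Y<t)\le1/(2p)$, then $D:=tP(Y=t)/u$ satisfies
\[
D\ge\tfrac16\left(L_p\max(t,L_p)\right)^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $b_i:=P(Y=i)$. The ratio $ib_i/b_{i-1}$ decreases in $i\in\set{1,\dots,m}$. With $\lambda$ denoting its value at $i=t$, we therefore have
\begin{equation}\label{eqn:poisson}
b_i\le b_t\,\lambda^{i-t}\,\frac{t!}{i!}\le b_t\left(\frac\lambda t\right)^{i-t},\qquad i\ge0.
\end{equation}
Put $\Lambda:=t-D$ in case (i), where we can assume that $D<t$, and $\Lambda:=t+D$ in case (ii). In case (i) we have $\lambda\ge\Lambda$: this is trivial if $\lambda\ge t$, and otherwise it follows by summing the geometric bound in \eqref{eqn:poisson} over $i\ge t$. In the same way, summing over $i<t$ gives $\lambda\le\Lambda$ in case (ii).

In both cases we can thus replace $\lambda$ by $\Lambda$ in \eqref{eqn:poisson} for those $i$ that make up $1-u$. This gives $1-u\le b_t\,t!\,\Lambda^{-t}e^\Lambda$ and, since $t!\le e\sqrt t\,(t/e)^t$,
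\begin{equation}\label{eqn:hazard}
p\le\frac1{2u}\le\frac{1-u}u\le\frac{eD}{\sqrt t}\,\exp\left(\Lambda-t-t\log(\Lambda/t)\right).
\end{equation}

The exponent is at most $D^2/t$ in case (ii), and also in case (i) if $D\le t/2$. Then $x:=D/\sqrt t$ satisfies $p\le exe^{x^2}$. This forces $x\ge1/4$ and $L_p\le1+x+x^2\le21x^2$, so that $D\ge(tL_p)^{1/2}/6$. The first bound in (i) follows. In case (ii) the exponent is also at most $D$, and so $L_p\le1+2D\le6D$, which completes the proof of (ii). Finally, in case (i) we obtain from \eqref{eqn:hazard} that $(\Lambda/t)^t\le2e\sqrt t\,u\le6^tu$. This is the second bound in (i).
\end{proof}

\section{Asymptotic Independence in High Dimensions}

Throughout this section $1\le j<k\le(n+1)/2$. The \emph{depth} of a rank $r\in\set{1,\dots,n}$ is $\min(r,n-r+1)$, and we put
\[
s^+:=\left(j\min(j,L_p)\right)^{1/2},\qquad s^-:=\left(L_p\max(j,L_p)\right)^{1/2}.
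\]
Our first main result contains \eqref{eqn:main}.

\begin{theorem}\label{theo:order}
For all $p,q\ge1$ and $1\le j<k\le(n+1)/2$, the following holds with universal constants.
\begin{itemize}[leftmargin=.8cm]
\item[(i)] $\Delta^+\asymp\min\set{1,s^+(L_q/k)^{1/2}}$.
\item[(ii)] $\Delta^-\asymp\min\set{1,s^-(L_q/k)^{1/2}}$.
\item[(iii)] Let $\bm X$ consist of one os of depth at least $k$ from each component of $\bfU$, and let $\bm Y$ consist of one os of depth at most $j$ from each component of $\bfV$. The ranks may depend on the component. Then, for every copula and all products of intervals $R_1\subset\R^q$, $R_2\subset\R^p$,
\[
\abs{P(\bm X\in R_1,\bm Y\in R_2)-P(\bm X\in R_1)P(\bm Y\in R_2)}\le\const s^-(L_q/k)^{1/2}.
\]
\end{itemize}
\end{theorem}

In particular, for $q=1$ we have $\sup_p\Delta^+\asymp\min\{1,j/\sqrt k\}$, which converges to zero if and only if \eqref{eqn:fw} holds.

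\begin{proof}
\emph{Upper bounds.} Each os has a continuous df, so we can assume that all intervals in (iii) are of the form $(a,b]$. By \eqref{eqn:link}, the event $\set{\bm Y\in R_2}$ is then an intersection of $2p$ constraints of levels at most $j$. Likewise $\set{\bm X\in R_1}=\set{T\le0}$, where $T$ is as in Lemma \ref{lem:anti} with $2q$ in place of $q$. The function $T$ has bounded differences and, for $s\ge1$,
\[
E\left(e^{-\abs T/s}\right)\le\const\left(\frac{L_q}k\right)^{1/2}\sum_{l\in\mathbb Z}e^{-\abs l/s}+e^{-k/(4s)}\le\const s\left(\frac{L_q}k\right)^{1/2}.
\]
Lemma \ref{lem:cov} now gives (iii), and with it the upper bound in (ii). The event $\set{\bfV_{n-j+1:n}\le\bm y}$ is an intersection of $p$ upper constraints of level $j$. For this event Lemma \ref{lem:cov} applies with $s=\min\{j,((j+L_p)L_p)^{1/2}\}\le\sqrt2\,s^+$, which gives the upper bound in (i).

\emph{Lower bounds.} We choose the parameters in Example \ref{exam:copula}, writing $s=s^\pm$ and $f=f^\pm$. Put
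\[
m_0:=\min\left(k-1,\lfloor s^2\rfloor\right),\qquad h:=\left\lceil\sqrt{m_0}/2\right\rceil,\qquad m_1:=m_0+h.
\]
Then $j\le m_0<m_1\le2m_0<n$. Choose $\alpha$ such that $P(M\le m_0)=P(M\ge m_1)$. There are at most $\sqrt{m_0}/2$ integers $i$ with $m_0<i<m_1$. Each of them satisfies $n-i\ge m_0/2$ and, by Stirling's formula,
\[
P(M=i)\le\left(\frac n{2\pi i(n-i)}\right)^{1/2}\le m_0^{-1/2}.
\]
Hence $P(M\le m_0)=P(M\ge m_1)\ge1/4$. Let $M'$ be an independent copy of $M$. By \eqref{eqn:lower} and the monotonicity of $f$ and $g$,
\begin{equation}\label{eqn:product}
\begin{split}
\Delta^\pm&\ge\tfrac12E\left(\abs{f(M)-f(M')}\abs{g(M)-g(M')}\right)\\
&\ge\tfrac1{16}\abs{f(m_0)-f(m_1)}\abs{g(m_0)-g(m_1)}.
\end{split}
\end{equation}
We bound both factors by the following consequence of the mean value theorem: if $z\ge0$ and $0\le(1+z)w\le1/(2p)$, then
\begin{equation}\label{eqn:mvt}
(1-w)^p-\left(1-\frac1{2p}\right)^p\ge\frac z{4(1+z)}\ge\frac{\min(1,z)}8.
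\end{equation}

In case (i) choose $\varepsilon$ such that $u(m_1)=1/(2p)$. By \eqref{eqn:diff} and Lemma \ref{lem:binomial} (i),
\[
u(m)\ge\left(1+\frac s{12m_0}\right)u(m-1),\qquad m_0<m\le m_1.
\]
Since $hs/(12m_0)\ge1/24$, we get $u(m_1)\ge(1+1/24)u(m_0)$. In case (ii) choose $\varepsilon$ such that $1-u(m_0)=1/(2p)$. Lemma \ref{lem:binomial} (ii) gives $1-u(m_0)\ge(1+1/24)(1-u(m_1))$ in the same way. In both cases \eqref{eqn:mvt} yields $\abs{f(m_0)-f(m_1)}\ge1/192$.

It remains to choose $\beta$. If $m_1\ge k$, take $\beta=0$. Then $g(m_0)=1$ and $g(m_1)=0$, and we are done. If $m_1<k$, then $m_0=\lfloor s^2\rfloor$ and so $h\ge s/3$. Choose $\beta$ such that $v(m_1)=1/(2q)$. We have $\beta\le1/2$, since otherwise $v(m_1)\ge P(\Bin(n,\beta)\ge k)>1/2$. By \eqref{eqn:diff} and Lemma \ref{lem:binomial} (i) with $t=k-m$,
\[
v(m)\ge\left(1+\tfrac1{12}\min\set{1,(L_q/k)^{1/2}}\right)v(m-1),\qquad m_0<m\le m_1.
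\]
Thus $v(m_1)\ge(1+z)v(m_0)$ with $z=\min\{1,s(L_q/k)^{1/2}\}/36$. Now \eqref{eqn:mvt}, with $q$ in place of $p$, gives $\abs{g(m_0)-g(m_1)}\ge z/8$, and \eqref{eqn:product} completes the proof.
\end{proof}

For the second main result, let $X$ and $G$ be independent, where $X$ has the standard normal df $\Phi$ with density $\varphi$, and $P(G\le x)=\exp(-e^{-x})$. Put
\[
\Psi(c):=d(X,cX+G),\qquad c\ge0.
\]

\begin{theorem}\label{theo:exact}
Let $q=1$, and let $p=p(n)$, $j=j(n)$, $k=k(n)$ satisfy $1\le j<k\le(n+1)/2$ and $k\to_{n\to\infty}\infty$. Put $c_n:=j(1/k-1/n)^{1/2}$.
\begin{itemize}[leftmargin=.8cm]
\item[(i)] For every sequence $p(n)$ we have $\Delta^+\le(1+o(1))\Psi(c_n)$.
\item[(ii)] If $(\log p)/j\to_{n\to\infty}\infty$, then $\Delta^+=(1+o(1))\Psi(c_n)$.
\item[(iii)] The function $\Psi$ is continuous and positive on $(0,\infty)$, with $\Psi(c)\sim c/(e\sqrt{2\pi})$ as $c\downarrow0$ and $\Psi(c)\to1/4$ as $c\to\infty$.
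\end{itemize}
\end{theorem}

For intermediate ranks that satisfy \eqref{eqn:fw}, the supremum of $d(U_{n-k+1:n},\bfV_{n-j+1:n})$ over all dimensions and all copulas is therefore equivalent to $j/(e\sqrt{2\pi k})$.

\begin{proof}
We begin with (iii). For $\theta\ge0$ and $c,z,t\in\R$ put
\[
\psi_{\theta,c}(t):=\exp\left(-\theta e^{ct}\right),\qquad\kappa_z(t):=\Cov\left(1(X-z\le t),1(X\le z)\right).
\]
We have $-\psi_{\theta,c}'=cH(\psi_{\theta,c})$ as well as
\[
0\le\kappa_z(t)\le1-\Phi(\abs t/2),\qquad\kappa_z(-t)=\kappa_{-z}(t),\qquad\int\kappa_z(t)\,dt=\varphi(z).
\]
Since $P(cX+G\le y\mid X)=\psi_{\theta,c}(X-z)$ with $\theta=e^{cz-y}$, Hoeffding's covariance formula gives
\[
\Psi(c)=cR(c),\qquad R(c):=\sup_{z\in\R,\,\theta>0}\int H(\psi_{\theta,c}(t))\,\kappa_z(t)\,dt.
\]
The function $x\mapsto H(\exp(-e^x))$ is Lipschitz continuous and, by the bound on $\kappa_z$, so is $R$. Moreover, $R$ is positive and $R(0)=\max H\cdot\max\varphi=1/(e\sqrt{2\pi})$. Finally, $\Psi(c)=d(X,X+G/c)\to1/4$ as $c\to\infty$. This proves (iii).

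For (i) and (ii) we can assume, by passing to subsequences, that $c_n\to c\in[0,\infty]$. Put $\sigma:=(k(1-k/n))^{1/2}$, so that $k/3\le\sigma^2\le k$ and $c_n=j\sigma/k\ge(3k)^{-1/2}$. Let $M=\Bin(n,\alpha_n)$ with arbitrary $\alpha_n\in(0,1)$, and write
\[
K(f):=\Cov\left(f(M),1(M<k)\right),\qquad f_{\theta,\gamma}(m):=\psi_{\theta,\gamma}\left(\frac{m-k}\sigma\right).
\]
We need two facts about $K$.

\emph{Normal approximation.} Suppose that $z_n:=(k-n\alpha_n)/\sigma\to z\in[-\infty,\infty]$, and set $\kappa_{\pm\infty}:=0$. Then, uniformly in $\theta\ge0$ and $\gamma\in\R$,
\begin{equation}\label{eqn:normal}
K(f_{\theta,\gamma})=\gamma\left(\int H(\psi_{\theta,\gamma}(t))\,\kappa_z(t)\,dt+o(1)\right).
\end{equation}
Indeed, put $Y:=(M-k)/\sigma$ and $\hat\kappa_n(t):=\Cov(1(Y\le t),1(Y<0))\ge0$. Then $K(f_{\theta,\gamma})=\gamma\int H(\psi_{\theta,\gamma})\hat\kappa_n$, and it suffices to show that $\hat\kappa_n\to\kappa_z$ in $L^1(\R)$. If $z$ is finite, then $Y\to_DX-z$ with bounded second moments. Hence $\hat\kappa_n\to\kappa_z$ pointwise and $\int\hat\kappa_n=\Cov(Y,1(Y\ge0))\to\varphi(z)$, and Scheff\'e's lemma applies. If $z$ is infinite, then $E(Y)=-z_n$ implies
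\[
\int\hat\kappa_n(t)\,dt=\Cov(Y,1(Y\ge0))\le\frac{\Var(Y)}{\abs{z_n}}\le\frac3{\abs{z_n}}+\frac1\sigma\to_{n\to\infty}0.
\]

\emph{Comparison.} Let $J:=\{m\in\mathbb Z:\abs{m-k}\le k^{7/8}\}$. For functions $f_1,f_2$ with values in $[0,1]$, write $f_1\preceq f_2$ if $f_1\le f_2$ on $J\cap(-\infty,k)$ and $f_1\ge f_2$ on $J\cap[k,\infty)$. Then, uniformly in $\alpha_n$,
\begin{equation}\label{eqn:compare}
f_1\preceq f_2\quad\Longrightarrow\quad K(f_1)\le K(f_2)+O\left(k^{-3/4}\right).
\end{equation}
To see this, note that
\begin{align*}
K(f_1)-K(f_2)&=E\left((f_1-f_2)(M)\left(1(M<k)-P(M<k)\right)\right)\\
&\le\min\set{P(M\notin J),\,2P(M<k)P(M\ge k)}.
\end{align*}
By Chebyshev's inequality, the first term in the minimum is $O(k^{-3/4})$ if $\abs{n\alpha_n-k}\le k^{7/8}/2$, and the second one is otherwise. Observe that $k^{-3/4}=o(c_n)$.

\emph{Proof of (i).} If $c=\infty$, the assertion follows from $\Delta^+\le1/4$ and (iii). Let $c<\infty$, so that $j=O(\sqrt k)$. For each $n$ take an arbitrary copula, $x\in(0,1)$ and $\bm y\in\R^p$. Put $M:=N(U>x)$ and $f(m):=P(\bfV_{n-j+1:n}\le\bm y\mid M=m)$. We have to bound $\abs{K(f)}$, and we can assume that $z_n$ converges in $[-\infty,\infty]$.

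Replacing $f$ by $\bar f:=\max(f,1/k)$ changes $K$ by at most $1/k$. Put $\ell:=-\log\bar f\le\log k$ and $\delta:=j/(k-k^{7/8}-j)$. For large $n$ and $m\in J$ we have
\[
\bar f(m\pm1)\ge\bar f(m)\left(1-\delta\ell(m)\right).
\]
This follows from Lemma \ref{lem:entropy} if $f(m)\ge1/k$, and it is trivial otherwise. As $\delta\log k\to0$, we can take logarithms and get
\[
\ell(m\pm1)\le e^{\delta'}\ell(m),\qquad\delta':=\frac\delta{1-\delta\log k}\sim\frac jk.
\]
With $\theta:=\ell(k)$ it follows that $\theta e^{-\delta'\abs{m-k}}\le\ell(m)\le\theta e^{\delta'\abs{m-k}}$ on $J$. In other words,
\[
f_{\theta,-\gamma_n}\preceq\bar f\preceq f_{\theta,\gamma_n},\qquad\gamma_n:=\sigma\delta'\sim c_n.
\]
By \eqref{eqn:normal}, \eqref{eqn:compare} and the symmetry of $\kappa$,
\[
\abs{K(f)}\le\gamma_n\left(R(\gamma_n)+o(1)\right)+O\left(k^{-3/4}\right)=(1+o(1))\Psi(c_n).
\]

\emph{Proof of (ii).} Fix $z\in\R$ and $\theta>0$. In Example \ref{exam:copula} take $\beta=0$ and any $\alpha=\alpha_n$ with $z_n\to z$, and choose $\varepsilon$ such that $f^+(k)=e^{-\theta}$. Then $g(m)=1(m<k)$, so that $\Delta^+\ge K(f^+)$, and $u(k)\le\theta/p$.

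A random selection of $k$ out of $m\ge k$ trials contains $j$ given ones with probability $\binom kj/\binom mj\ge(k/(em))^j$. Hence $u(m)\le(2e)^j\theta/p$ for all $m\le2k$, and our assumption implies that $u(m)^{1/j}\to0$ uniformly on $J$. By \eqref{eqn:diff} and the second bound in Lemma \ref{lem:binomial} (i), which only requires $u\le1/2$, there is a sequence $\delta''\sim j/k$ with
\[
u(m-1)\le e^{-\delta''}u(m),\qquad m\in J;
\]
for $m<j$ both sides vanish. The function $w\mapsto-p\log(1-w)$ is increasing and convex and vanishes at zero, so $-\log f^+$ satisfies the same inequality. Therefore $f_{\theta,\gamma}\preceq f^+$ whenever $0<\gamma\le\sigma\delta''$. For such $\gamma$, \eqref{eqn:normal} and \eqref{eqn:compare} give
\begin{equation}\label{eqn:final}
K(f^+)\ge\gamma\left(\int H(\psi_{\theta,\gamma}(t))\,\kappa_z(t)\,dt+o(1)\right)-O\left(k^{-3/4}\right).
\end{equation}

If $c<\infty$, choose $\gamma=\sigma\delta''\sim c_n$, let $n\to\infty$ and take the supremum over $z$ and $\theta$. This yields $\liminf\Delta^+/c_n\ge R(c)$. If $c=\infty$, every fixed $\gamma>0$ is allowed for large $n$. Then $\liminf\Delta^+\ge\Psi(\gamma)$, which tends to $1/4$ as $\gamma\to\infty$. In both cases (ii) follows in view of (i).
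\end{proof}

For the median, $k=\lceil n/2\rceil$, a single model that does not depend on $n$ exhibits the threshold. Toss a fair coin and, according to its outcome, draw $U,V^{(1)},V^{(2)},\dots$ independently and uniformly, either all from $(0,1/2)$ or all from $(1/2,1)$. For every $\varepsilon$, the events $\set{U>1/2}$ and $\{V^{(a)}>1-\varepsilon/2\}$ have the same joint distribution as in Example \ref{exam:copula} with $\alpha=1/2$ and $\beta=0$, so \eqref{eqn:final} applies with $z=0$. Let $\bfV$ consist of the first $p$ components, where $(\log p)/j\to\infty$. Then $d(U_{n-k+1:n},\bfV_{n-j+1:n})$ tends to $0$ if and only if $j/\sqrt n\to0$, and it tends to $1/4$ if $j/\sqrt n\to\infty$.

\end{document}
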